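# Lower Bounds for Estimating Regular Wasserstein Barycenters in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical Wasserstein barycenters converge at the parametric rate if the data are images of the barycenter under gradients of $\alpha$-strongly convex, $\beta$-smooth functions with $\beta-\alpha<1$. Hundrieser, Eltzner and Huckemann conjectured that $\beta-\alpha<2$ suffices. We show that the constant $1$ cannot be raised, even in the plane: for every value $\beta-\alpha>1$ and suitably small $\alpha>0$, no estimator is uniformly consistent, and every estimator is arbitrarily slow for some fixed distribution. If the support of the barycenter is connected by rectifiable curves, the constant can be raised. On $\mathbb R^m$, $m\ge2$, the threshold for uniform parametric convergence of the empirical barycenter is then $1+\Theta(m^{-4/3})$. It is governed by an energy on the sphere, and in the plane it lies between $1.08$ and $1.32$.

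## 1 Introduction

Images, histograms and point clouds are naturally modelled as probability measures. Their Fréchet mean with respect to the $2$-Wasserstein distance $W_2$, introduced by Agueh and Carlier (2011), has become a standard location descriptor. For a distribution $P\in\mathcal P_2(\mathcal P_2(\mathbb R^m))$, a *barycenter* is a minimizer of
$$F_P(\nu):=\mathbb E_{\mu\sim P}\big[W_2^2(\nu,\mu)\big],$$
and the minimal value is the variance $\sigma^2(P)$. An *empirical barycenter* $\bar P_n$ is a measurably selected barycenter of the empirical distribution $P_n$ of i.i.d. observations $\mu_1,\dots,\mu_n\sim P$.

If $P$ has a unique barycenter $\bar P$, then $\bar P_n$ is consistent (Le Gouic and Loubes, 2017). Rates need further assumptions (Ahidar-Coutrix et al., 2020; Carlier et al., 2024). Le Gouic et al. (2022) assume that every measure in the support of $P$ is the image of $\bar P$ under the gradient of an $\alpha$-strongly convex and $\beta$-smooth function, and prove
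$$\mathbb E\big[W_2^2(\bar P_n,\bar P)\big]\le \frac{4\,\sigma^2(P)}{(1-\beta+\alpha)^2\,n}\qquad\text{if }\beta-\alpha<1. \tag{1.1}$$

Hundrieser et al. (2024) showed that no method estimates Fréchet means uniformly well near a distribution with non-unique means. From an example with two planar measures they concluded that no bound like (1.1) holds throughout the range $\beta-\alpha>2$. For $1\le\beta-\alpha<2$ they conjectured the bound $C\sigma^2(P)/((2-\beta+\alpha)^2n)$. Their motivation was the sphere, where the argument behind (1.1) covers balls of half the critical radius. On the sphere, parametric rates do extend to all subcritical radii (see Boukhateb et al., 2026).

**Contribution of this work.** We prove that the conjecture fails in the plane for every value of $\beta-\alpha$ in $(1,2)$, provided $\alpha$ is small. It fails for all estimators, and even if $C$ may depend on $P$ (Theorem 2.4). The barycenters in this example have disconnected support. For connected supports we prove a parametric rate beyond the range of (1.1), and we show by example that the gain, of order $m^{-4/3}$, is optimal up to a constant factor (Theorem 2.5 and Corollary 2.7).

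**Outline.** Section 2 states the results, Section 3 constructs the two examples, and Section 4 lists what remains open. The longer statistical arguments are in the appendix.

**Notation.** We write $t_+=\max(t,0)$, $t_-=(-t)_+$ and $D_\varphi(y,x):=\varphi(y)-\varphi(x)-\langle\nabla\varphi(x),y-x\rangle$. For $0\le\alpha<\beta$, the class $\mathcal F_{\alpha,\beta}$ consists of the differentiable $\varphi\colon\mathbb R^m\to\mathbb R$ with $\frac\alpha2|y-x|^2\le D_\varphi(y,x)\le\frac\beta2|y-x|^2$ for all $x,y$. The $1$-Wasserstein distance is $W_1$.

## 2 Main Results

**Definition 2.1 (Regular barycenters).** Let $0<\alpha\le1\le\beta$ and $\alpha<\beta$. A barycenter $b$ of $P$ is *$(\alpha,\beta)$-regular* if every $\mu\in\operatorname{supp}P$ equals $(\nabla\varphi)_\#b$ for some $\varphi\in\mathcal F_{\alpha,\beta}$. The class $\mathcal R_m(\alpha,\beta)$ contains all $P\in\mathcal P_2(\mathcal P_2(\mathbb R^m))$ whose barycenter is unique and $(\alpha,\beta)$-regular. In the subclass $\mathcal R^c_m(\alpha,\beta)$, the support of $\bar P$ is the closure of a set in which any two points are joined by a rectifiable curve.

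The subclass covers, for instance, convex supports and closures of connected open sets.

**Definition 2.2 (Thresholds).** A class is *parametric* if there is $C<\infty$ with $\mathbb E[W_2^2(\bar P_n,\bar P)]\le C\sigma^2(P)/n$ for all its members $P$, all $n$ and all empirical barycenters. Let $\gamma_m$ be the infimum of $\beta-\alpha$ over the pairs for which $\mathcal R_m(\alpha,\beta)$ is not parametric. Define $\gamma_m^c$ in the same way from $\mathcal R_m^c(\alpha,\beta)$.

By (1.1) we have $\gamma_m\ge1$, and the conjecture would give $\gamma_m\ge2$. The following example is the obstruction.

**Proposition 2.3 (Two regular barycenters).** *For every $\beta>1$ there are $\alpha\in(0,1)$ and finitely supported measures $\mu_1,\dots,\mu_N$ on $\mathbb R^2$ such that $Q=\frac1N\sum_k\delta_{\mu_k}$ has two distinct barycenters $b^+$ and $b^-$, both $(\alpha,\beta)$-regular.*

It matters that both barycenters are regular. Otherwise an estimator could use regularity to choose between them.

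**Theorem 2.4 (Lower bounds for all estimators).** *Let $m\ge2$ and $\beta>1$. There are $\alpha\in(0,1)$ and $c>0$ such that the following hold.*

*(i) For every $n$ and every estimator $\hat P_n$ based on $n$ observations, some $P\in\mathcal R_m(\alpha,\beta)$ with $\sigma^2(P)\le 1/c$ satisfies*
$$\mathbb E\big[W_2^2(\hat P_n,\bar P)\big]\ge c .$$

*(ii) For every sequence of estimators $(\hat P_n)$ and every positive sequence $r_n\to0$, some $P\in\mathcal R_m(\alpha,\beta)$ satisfies*
$$\limsup_{n\to\infty}\ r_n^{-1}\,\mathbb E\big[W_2^2(\hat P_n,\bar P)\big]=\infty .$$

Given $\gamma>1$, apply the theorem with $\beta=\gamma$ and use $\mathcal R_m(\alpha,\gamma)\subseteq\mathcal R_m(\alpha,\alpha+\gamma)$. Both conclusions then hold for a pair with $\beta-\alpha=\gamma$.

For connected supports, the relevant quantity is the minimal energy
$$\kappa_m:=\min_{\lambda\in\mathcal P(\mathbb S^{m-1})}\iint\langle e,e'\rangle_+^2\,d\lambda(e)\,d\lambda(e').$$

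**Theorem 2.5 (Connected support).** *Let $m\ge2$.*

*(i) Suppose $\beta-\alpha<(1-\kappa_m/2)^{-1}$, and put $\eta:=\min\{\alpha,\,1-(\beta-\alpha)(1-\kappa_m/2)\}>0$. Then, for all $P\in\mathcal R^c_m(\alpha,\beta)$ and all $n$, every empirical barycenter satisfies*
$$\mathbb E\big[W_2^2(\bar P_n,\bar P)\big]\le\Big(\frac{144}{\eta^2\,n}+\frac{C(m,\eta)}{n^2}\Big)\sigma^2(P).$$

*(ii) Suppose $\beta>(1-\kappa_m)^{-1}$. Then there are $\alpha\in(0,1)$, $c>0$ and distributions $P^{(n)}\in\mathcal R_m^c(\alpha,\beta)$, with bounded variances and a common barycenter $b$, such that for all large $n$ every empirical barycenter satisfies*
$$\mathbb E_{P^{(n)}}\big[W_2^2(\bar P_n,b)\big]\ge c\,n^{-1/2}.$$

**Lemma 2.6 (Order of the energy).** *For $m\ge2$,*
$$(2m)^{-4/3}\le\kappa_m\le\min\Big\{32\,m^{-4/3},\ \frac{7-\sqrt5}{20}\Big\}<\frac14 .$$

Together with (1.1), these statements locate both thresholds.

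**Corollary 2.7.** *For every $m\ge2$ we have $\gamma_m=1$ and*
$$1+\tfrac16\,m^{-4/3}\le\frac1{1-\kappa_m/2}\le\gamma_m^c\le\frac1{1-\kappa_m}\le1+43\,m^{-4/3}.$$
*In particular, $1.08<\gamma_2^c<1.32$.*

**Remark 2.8 (Comparison with earlier examples).** Theorem 2.4(i) lowers the bound $2$ of Hundrieser et al. (2024) to the optimal value $1$. The passage from non-uniqueness to a lower bound is their argument, and the new ingredient is Proposition 2.3. Kroshnin (2021) gave an example with logarithmically slow empirical barycenters, and Carlier et al. (2024) gave planar examples with arbitrarily poor Hölder stability. We know of no published example that addresses the range $\beta-\alpha<2$.

**Remark 2.9 (Relation to variance inequalities).** If strongly convex potentials average to $|x|^2/2$ on all of $\mathbb R^m$, then $F_P$ grows quadratically around $\bar P$ (Chewi et al., 2020). The first-order condition at a barycenter only says that their gradients average to the identity on its support; see Zemel and Panaretos (2019) for this distinction. Both of our examples exploit the gap between these two conditions.

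*Proof of Theorem 2.4(i).* Take $Q$ and $b^\pm$ from Proposition 2.3 and embed $\mathbb R^2$ in $\mathbb R^m$. The $b^\pm$ remain barycenters, since projecting onto the plane does not increase $F_Q$. They remain regular after half the squared norm of the other coordinates is added to each potential.

For $t=1/(2n)$, the distribution $P^\pm=(1-t)Q+t\delta_{b^\pm}$ has Fréchet function $(1-t)F_Q+tW_2^2(\cdot,b^\pm)$, whose only minimizer is $b^\pm$. Hence $P^\pm\in\mathcal R_m(\alpha,\beta)$ and $\sigma^2(P^\pm)\le\sigma^2(Q)$. Samples from $P^+$ and $P^-$ can be coupled to coincide with probability at least $(1-t)^n\ge1/2$. On that event the two squared errors sum to at least $W_2^2(b^+,b^-)/2$. Therefore
$$\max_\pm\ \mathbb E_{P^\pm}\big[W_2^2(\hat P_n,b^\pm)\big]\ge W_2^2(b^+,b^-)/8. \tag{2.1}$$
∎

## 3 Non-Uniqueness and Slow Rates: Examples

We use the interpolation theorem of Taylor et al. (2017, Theorem 4). Given finitely many triples $(x_i,g_i,f_i)$, there is $\varphi\in\mathcal F_{\alpha,\beta}$ with $\varphi(x_i)=f_i$ and $\nabla\varphi(x_i)=g_i$ if and only if, for all $i,j$,
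$$f_i-f_j-\langle g_j,x_i-x_j\rangle\ge\frac\alpha2|x_i-x_j|^2+\frac{|g_i-g_j-\alpha(x_i-x_j)|^2}{2(\beta-\alpha)}. \tag{3.1}$$
By the Arzelà–Ascoli theorem, this extends to countably many triples.

### 3.1 Pinched Rows in the Plane

Each measure in the first example consists of two mirror-image rows of atoms that meet at one extra atom. The meeting point differs from measure to measure. Assigning the extra atoms to the upper rows gives one barycenter, and assigning them to the lower rows gives another. Optimality follows from a familiar property of compatible maps (cf. Boissard et al., 2015).

**Lemma 3.1 (Compatible maps).** *Let $T$ be a random map with countably many values, such that $\mathbb E\int|T|^2db<\infty$ and $\mathbb E[T(x)]=x$ for $b$-almost every $x$. If $(T,T')_\#b$ is an optimal coupling for any two values $T,T'$, then $b$ is a barycenter of the law $P$ of $T_\#b$.*

*Proof.* Let $Y\sim\nu$ and $\mu,\mu'\sim P$ be independent. Given these, draw $Z$ and $Z'$ independently from the conditional laws of optimal couplings of $\nu$ with $\mu$ and with $\mu'$. Then $Z,Z'$ are i.i.d. given $Y$, so
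$$F_P(\nu)=\mathbb E|Z-Y|^2\ge\tfrac12\mathbb E|Z-Z'|^2\ge\tfrac12\mathbb E\,W_2^2(\mu,\mu')=\mathbb E\int|T(x)-x|^2db(x)\ge F_P(b). \tag{3.2}$$
∎

**Example 3.2 (Pinched rows).** Given $\beta>1$, choose an integer $N\ge4$ with $\beta_0:=N/(N-3)<\beta$. Put $H=6N^3$, $L=2NH$ and $M=NL$. For $1\le k\le N$ define
$$h_k=kL-\tfrac12,\qquad g_k(s)=\min\{|s-h_k|/N,\ H\},\qquad c_k(s)=(s,g_k(s)).$$
Let $s_{k,0}<\dots<s_{k,M+1}$ enumerate $\{0,1,\dots,M\}\cup\{h_k\}$, and let $R(s,t)=(s,-t)$. The measure $\mu_k$ is uniform on the $2M+3$ distinct points
$$c_k(s_{k,j})\quad(0\le j\le M+1),\qquad Rc_k(j)\quad(0\le j\le M).$$
Put
$$x_j^+=\frac1N\sum_kc_k(s_{k,j}),\qquad x_j^-=\frac1N\sum_kc_k(j).$$
Let $b^+$ be uniform on the points $x_j^+$ $(0\le j\le M+1)$ and $Rx_j^-$ $(0\le j\le M)$, and let $b^-=R_\#b^+$. Finally, define $T_k(x_j^+)=c_k(s_{k,j})$ and $T_k(Rx_j^-)=Rc_k(j)$.

*Proof of Proposition 2.3.* Each $\mu_k$ is $R$-invariant, because $g_k(h_k)=0$. The measure $b^+$ gives the open upper half-plane mass $(M+2)/(2M+3)>1/2$, so $b^+\ne b^-$. By symmetry it suffices to show that $b^+$ is a regular barycenter.

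*Step 1: optimality.* The maps $T_k$ push $b^+$ to $\mu_k$ and average to the identity. Fold the plane by $(s,t)\mapsto(s,|t|)$, and list the folded atoms of $\mu_k$, with multiplicity, in the order of the parameters
$$s_{k,0}\le0\le s_{k,1}\le1\le\dots\le M\le s_{k,M+1}.$$
The increments of this list lie in the convex cone $\mathcal C=\{(s,t):|t|\le s\}$, any two elements of which have nonnegative inner product. Thus, in a matching between the lists of $\mu_k$ and $\mu_l$, undoing an inversion does not decrease the sum of inner products. So the order-preserving matching is optimal for the folded measures.

This matching is the folded version of $(T_k,T_l)_\#b^+$. Folding increases no distance, and it preserves the distances within this particular coupling. Hence $(T_k,T_l)_\#b^+$ is optimal, and Lemma 3.1 applies.

*Step 2: subgradients along the rows.* Fix $k$. Define $w^\pm\colon[0,M]\to\mathbb R^2$ by linear interpolation of
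$$w^+(s_{k,j})=x_j^+-\big(1-\tfrac3N\big)c_k(s_{k,j}),\qquad w^-(j)=x_j^--\big(1-\tfrac3N\big)c_k(j).$$
These functions have three properties.

(a) *If $s\le s'$, then $w^\pm(s')-w^\pm(s)\in\mathcal C$.* For each $j$, the gap $s_{l,j+1}-s_{l,j}$ equals $1$ for all but at most one $l$, for which it equals $1/2$. So the horizontal increment of $w^\pm$ between consecutive knots lies in $[\frac5{2N},1]$. The vertical increment is at most $2/N$ in absolute value.

(b) *The second coordinate of $w^\pm$ is at least $H/N$.* The sets $\{g_l<H\}$ are disjoint, and $|s_{l,j}-j|\le1$. So at each knot this coordinate is at least $(1-\frac1N)H-\frac1N-(1-\frac3N)H\ge H/N$.

(c) *We have $|w^+-w^-|\le3\sqrt2$.* At an integer $j$ the difference is $x_j^+-x_j^-$ or $x^+_{j+1}-x_j^-$, which has norm at most $\sqrt2$. Between $s$ and a nearest integer, each of $w^\pm$ changes by at most $\sqrt2$.

*Step 3: a convex potential.* Put $G^\pm(s)=\int_{h_k}^s\langle w^\pm(u),c_k'(u)\rangle\,du$. By (a) and $c_k'\in\mathcal C$,
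$$G^\pm(s')\ge G^\pm(s)+\langle w^\pm(s),c_k(s')-c_k(s)\rangle\qquad(s,s'\in[0,M]). \tag{3.3}$$
On $[0,M]$ we have $|s-h_k|\le2N^2g_k(s)$, since $M=2N^2H$. So (c) gives
$$|G^+(s)-G^-(s)|\le6|s-h_k|\le\tfrac{2H}{N}\,g_k(s).$$
Together with (b) and (3.3), this yields
$$G^\pm(s)+\langle w^\pm(s),Rc_k(s')-c_k(s)\rangle\le G^\pm(s')-\tfrac{2H}Ng_k(s')\le G^\mp(s'). \tag{3.4}$$

To the atom $c_k(s_{k,j})$ assign the value $G^+(s_{k,j})$ and the slope $w^+(s_{k,j})$. To the atom $Rc_k(j)$ assign $G^-(j)$ and $Rw^-(j)$. By (3.3) and (3.4), the maximum $G$ of the resulting affine functions takes these values and has these slopes as subgradients.

If $x$ is an atom of $b^+$, the slope assigned to $z=T_k(x)$ is $x-z/\beta_0$. Hence the convex conjugate of $G+|\cdot|^2/(2\beta_0)$, which lies in $\mathcal F_{0,\beta_0}$, has gradient $T_k$ on $\operatorname{supp}b^+$.

*Step 4: strong convexity.* The values and gradients of this conjugate on $\operatorname{supp}b^+$ satisfy (3.1) with parameters $(0,\beta_0)$. Since $T_k$ is injective, they satisfy it strictly for $i\neq j$ with parameters $(0,\beta)$. There are finitely many inequalities and finitely many $k$, so (3.1) holds with parameters $(\alpha,\beta)$ for some $\alpha\in(0,1)$. ∎

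### 3.2 Stars in Euclidean Space

The second example lives on a star with its center removed and its outer ends joined. Each potential is nearly flat along one ray. The other potentials must compensate for this, and the energy of the directions measures how much smoothness that costs.

**Proposition 3.3 (Stars).** *Let $m\ge2$ and $(1-\kappa_m)^{-1}<\beta<2$. There are $\alpha\in(0,1)$, functions $\varphi_1,\dots,\varphi_N\in\mathcal F_{\alpha,\beta}$, positive weights $\lambda_i$ with sum $1$, and a Lipschitz curve $\xi\colon[0,1]\to\mathbb R^m$ with image $K$, such that $\bar\psi:=\sum_i\lambda_i\varphi_i-|\cdot|^2/2$ vanishes on $K$ and the following holds. The function*
$$\Delta(y):=\sum_{i=1}^N\lambda_i\min_{x\in K}D_{\varphi_i}(y,x)-\bar\psi(y)$$
*is nonnegative in a neighborhood of $K$ and outside a bounded set, but $\Delta(0)<0$.*

*Proof. Step 1: directions.* Minimize the energy over measures with at most a given number of atoms. If this number is large, the minimum $\kappa$ satisfies $\beta_0:=(1-\kappa)^{-1}<\beta$. Write a minimizer as $\sum_{i=1}^N\lambda_i\delta_{e_i}$, with distinct $e_i$ and positive $\lambda_i$. Then $N\ge2$.

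The function $U(x)=\sum_i\lambda_i\langle x,e_i\rangle_+^2$ is $C^1$ and $2$-homogeneous. Varying the weights shows that $U(e_j)=\kappa$. Varying $e_j$ on the sphere then shows that $\nabla U(e_j)=2\kappa e_j$.

The distance $d_i$ to the ray $[0,\infty)e_i$ satisfies $d_i(x)^2=|x|^2-\langle x,e_i\rangle_+^2$. Hence $\frac{\beta_0}2\sum_i\lambda_id_i^2$ and $|\cdot|^2/2$ have the same values and gradients on all $N$ rays.

*Step 2: potentials.* Let $\delta=\min_{i\ne j}d_i(e_j)>0$. Let $\chi_1$ be smooth, equal to $1$ near $0$ and to $0$ on $[\delta/2,\infty)$. For $\theta>0$ put
$$f_i=\Phi_i\circ d_i,\qquad\Phi_i(d)=\tfrac{\beta_0}2d^2+\theta\big(\chi_1(d)/\lambda_i-1\big).$$
Fix $\theta$ so small that $0\le\Phi_i''\le\beta_1$ for all $i$ and some $\beta_1\in(1,\beta)$. Since $\Phi_i'(0)=0$, each $f_i$ is convex. Its gradient is the composition of the $\beta_1$-Lipschitz gradient of $\Phi_i(|\cdot|)$ with the $1$-Lipschitz map $x\mapsto x-\pi_i(x)$, where $\pi_i$ is the projection onto the ray. So $f_i\in\mathcal F_{0,\beta_1}$.

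Near each point $se_j$ with $s>1/2$, the terms containing $\theta$ are constant and have weighted mean zero. Moreover, $\nabla f_i(e_i)=0$ and $\sum_i\lambda_if_i(e_i)=(N-1)\theta$.

Choose $\alpha\in(0,1/2)$ with $\alpha<(1-2\alpha)(N-1)\theta$. Let $\chi_2\colon\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $A\ge1$ put $\chi(x)=(1-2\alpha)\chi_2(A^{-1}\log|x|)$ and
$$\varphi_i=(1-\chi)\,|\cdot|^2/2+\chi f_i .$$
The derivatives of $\chi$ vanish for $|x|\le1$. Elsewhere $|\nabla\chi|=O(A^{-1}|x|^{-1})$ and $\|\nabla^2\chi\|=O(A^{-1}|x|^{-2})$, while $|f_i|=O(|x|^2)$ and $|\nabla f_i|=O(|x|)$. Therefore
$$\nabla^2\varphi_i=(1-\chi)I+\chi\nabla^2f_i+O(1/A)$$
almost everywhere. The main term has eigenvalues in $[2\alpha,\beta_1]$, so $\varphi_i\in\mathcal F_{\alpha,\beta}$ for large $A$. Fix such an $A$.

Let $K$ consist of the segments $\{se_j:1\le s\le\exp(3A)\}$ and of finitely many great-circle arcs joining their outer ends. It is the image of a Lipschitz curve. Both $\bar\psi$ and $\nabla\bar\psi$ vanish at $se_j$ for $s>1/2$, and on $\{|x|\ge\exp(2A)\}$. In particular $\bar\psi=0$ on $K$, and $\Delta(y)\ge0$ for $|y|\ge\exp(2A)$. Taking $x=e_i$ in the $i$-th minimum gives
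$$\Delta(0)\le\sum_i\lambda_i\big(\langle\nabla\varphi_i(e_i),e_i\rangle-\varphi_i(e_i)\big)=\alpha-(1-2\alpha)(N-1)\theta<0 .$$

*Step 3: behavior near $K$.* Let $|y|<\exp(2A)$ and $\operatorname{dist}(y,K)\le\rho$, with $\rho$ small. Then $y=re+v$, where $e$ is the direction of the nearest segment, $v\perp e$ and $r\ge3/4$. A minimizer $x_i\in K$ of $D_{\varphi_i}(y,\cdot)$ satisfies $\alpha|x_i-y|^2\le\beta\rho^2$. Thus $x_i=(r+u_i)e$ with $u_i=O(\rho)$. We use the identity
$$D_{\varphi_i}(y,x_i)=D_{\varphi_i}(y,re)+D_{\varphi_i}(re,x_i)-\langle\nabla\varphi_i(x_i)-\nabla\varphi_i(re),v\rangle. \tag{3.5}$$
The weighted mean of the first term on the right is $\bar\psi(y)+|v|^2/2$.

For $s>1/2$, both $f_i(se)$ and $\nabla f_i(se)$ are polynomials in $s$, so $s\mapsto\nabla\varphi_i(se)$ is smooth. Write its derivative at $r$ as $a_ie+a_i^\perp$ with $a_i^\perp\perp e$. Then $a_i\ge\alpha$ and $\sum_i\lambda_ia_i=1$. Co-coercivity of $\nabla\varphi_i$ gives $a_i^2+|a_i^\perp|^2\le\beta a_i$. By Taylor expansion, the last two terms of (3.5) sum to at least
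$$\tfrac12\big(a_i-O(\rho)\big)u_i^2-\big(|a_i^\perp|+O(\rho)\big)|u_i||v|\ \ge\ -\tfrac12\big(\beta-a_i+O(\rho)\big)|v|^2,$$
uniformly in $y$. Hence $\Delta(y)\ge\frac12(2-\beta-O(\rho))|v|^2\ge0$ for small $\rho$. ∎

## 4 Discussion

The condition $\beta-\alpha<1$ of Le Gouic et al. (2022) has the optimal constant in every dimension $m\ge2$, and no other estimator does better. Connected support enlarges the admissible range for the empirical barycenter. However, the threshold stays below $1.32$ and tends to $1$ as the dimension grows.

Several questions are not settled here. For arbitrary supports we have not treated the endpoint $\beta-\alpha=1$. Our examples use small $\alpha$, so they do not describe the whole set of parametric pairs $(\alpha,\beta)$, and their measures are singular. The two bounds on $\gamma_m^c-1$ in terms of $\kappa_m$ differ by a factor that tends to $2$. Finally, Theorem 2.5(ii) concerns uniform bounds for the empirical barycenter, and we do not know whether another estimator is parametric beyond $\gamma^c_m$.

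## Appendix A: Deferred Proofs

### Proof of Theorem 2.4(ii)

We combine distant copies of Example 3.2 with a random-sign argument in the manner of Devroye (1982). Let $B$ be a closed ball of radius $r$ about the origin that contains the supports of $\mu_1,\dots,\mu_N,b^\pm$. Let $\tau_\ell$ be the translation by $\ell\Lambda$ along the first axis, where $\Lambda>4r$. For probability measures $\nu_\ell$ on $B$, write
$$[\nu_\ell]=\sum_{\ell\ge1}2^{-\ell}(\tau_\ell)_\#\nu_\ell .$$

An optimal coupling of two such measures moves no mass between the blocks $\tau_\ell B$. Otherwise mass would cross some gap in both directions. The support would then contain pairs $(z,z')$ and $(u,u')$ with $\langle z-u,z'-u'\rangle\le4r^2-(\Lambda-2r)^2<0$, contradicting monotonicity. Hence
$$W_2^2([\nu_\ell],[\nu_\ell'])=\sum_\ell2^{-\ell}W_2^2(\nu_\ell,\nu'_\ell). \tag{A.1}$$

Choose $n_1<n_2<\cdots$ with $r_{n_\ell}\le2^{-\ell}/\ell$, and put $t_\ell=1/(2n_\ell)$. Let $k$ be uniform on $\{1,\dots,N\}$, and let $J\ge0$ be an independent integer with $\mathbb P(J\ge\ell)=t_\ell$ for $\ell\geq 1$. For $\omega\in\{+,-\}^{\mathbb N}$, let $P_\omega$ be the law of $[\nu_\ell]$, where $\nu_\ell=b^{\omega_\ell}$ for $\ell\le J$ and $\nu_\ell=\mu_k$ for $\ell>J$. Put $b_\omega=[b^{\omega_\ell}]$. The support of $P_\omega$ consists of its atoms and their limit $b_\omega$.

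*Uniqueness.* On each block, transport $b_\omega$ by the identity, by $T_k$ or by $RT_kR$, as appropriate. These maps average to the identity. They are pairwise optimal by (A.1) and the proof of Proposition 2.3. So $b_\omega$ is a barycenter by Lemma 3.1.

For any barycenter $\nu$, equality holds throughout (3.2). Thus $Y=\mathbb E[Z\mid Y]$, and $Z,Z'$ lie in the same block almost surely. As $Z,Z'$ are i.i.d. given $Y$, that block is determined by $Y$, and by convexity it contains $Y$. Hence $\nu$ has the form $[\nu_\ell]$, and
$$F_{P_\omega}(\nu)=\sum_\ell2^{-\ell}\big((1-t_\ell)F_Q(\nu_\ell)+t_\ell W_2^2(\nu_\ell,b^{\omega_\ell})\big).$$
This forces $\nu=b_\omega$.

*Regularity.* On block $\ell$, each of the above maps is the gradient of a function $|x|^2/2+\psi(\tau_\ell^{-1}x)$ in $\mathcal F_{\alpha,\beta}$, with $\psi$ taken from a fixed finite list. The corresponding values and gradients satisfy (3.1) within each block. For atoms in different blocks at distance $d$, the two sides of (3.1) are
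$$\frac{d^2}2+O(d)\qquad\text{and}\qquad\Big(\alpha+\frac{(1-\alpha)^2}{\beta-\alpha}\Big)\frac{d^2}2+O(d).$$
The bracket is less than $1$, because $\alpha<1<\beta$. So $P_\omega\in\mathcal R_m(\alpha,\beta)$ for all $\omega$, once $\Lambda$ is large.

*Lower bound.* If $\omega$ and $\omega'$ differ only at $\ell$, samples of size $n_\ell$ can be coupled to coincide with probability at least $1/2$. As in (2.1), one of the two risks at sample size $n_\ell$ is at least $2^{-\ell}W_2^2(b^+,b^-)/8$. The set of $\omega$ whose risk is this large therefore has probability at least $1/2$ under fair coin tossing. By Fatou's lemma some $\omega$ belongs to infinitely many of these sets, and $r_{n_\ell}\le2^{-\ell}/\ell$ gives the claim. ∎

### Proof of Theorem 2.5(i)

We write $\mathsf E$ for expectations over couplings, with the sample held fixed. Let $\varphi\in\mathcal F_{\alpha,\beta}$, $\psi=\varphi-|\cdot|^2/2$ and $\mu=(\nabla\varphi)_\#b$. For $Y\sim\nu$ and $X\sim b$, expanding squares gives
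$$\tfrac12W_2^2(\nu,\mu)-\tfrac12W_2^2(b,\mu)\le\mathsf E\big[D_\varphi(Y,X)-\psi(Y)\big]+\int\psi\,db, \tag{A.2}$$
with equality if $(Y,\nabla\varphi(X))$ is an optimal coupling. Since $\nabla\varphi$ is a homeomorphism, gluing achieves equality for finitely many pairs $(\varphi_i,X_i)$ with a common $Y$.

The dimension enters through the next lemma. Put $\gamma=\beta-\alpha$, and note that $\gamma<4/3$ by Lemma 2.6.

**Lemma A.1.** *Let $\varphi_1,\dots,\varphi_n\in\mathcal F_{\alpha,\beta}$ and $\bar\psi=\frac1n\sum_i\varphi_i-|\cdot|^2/2$. Let $y,x_1,\dots,x_n\in\mathbb R^m$ and $S=\frac1n\sum_i|x_i-y|^2$. There are probability weights $p_j$ with $p_j|x_j-y|^2\le S/n$ such that*
$$\frac1n\sum_iD_{\varphi_i}(y,x_i)-\sum_jp_jD_{\bar\psi}(y,x_j)\ge\frac\eta2S .$$

*Proof.* By translation we may assume $y=0$. If some $x_j=0$, take $p_j=1$ and use strong convexity. Otherwise write $x_j=r_je_j$ with $r_j>0$ and $|e_j|=1$.

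Let $f\in\mathcal F_{0,1}$ and $x,x'\ne0$. Put $g=\nabla f(x')-\nabla f(x)$ and $z=x'-g$. By (3.1),
$$D_f(0,x)-D_f(0,x')=D_f(x',x)-\langle g,x'\rangle\ge\tfrac12|z|^2-\tfrac12|x'|^2 .$$
Co-coercivity, $|g|^2\le\langle g,x'-x\rangle$, can be rewritten as $\langle x,x'\rangle+|z|^2\le\langle z,x+x'\rangle$. If $\langle x,x'\rangle>0$, we apply the Cauchy–Schwarz inequality and square, which yields
$$\langle x,x'\rangle_+^2\le|z|^2\big(|x|^2+|x'|^2\big).$$
This also holds trivially if $\langle x,x'\rangle\le0$.

Apply these two bounds to $f=(\varphi_i-\alpha|\cdot|^2/2)/\gamma$, $x=x_i$ and $x'=x_j$, and average over $i$. For every $j$ we obtain
$$\frac1n\sum_iD_{\varphi_i}(0,x_i)-D_{\bar\psi}(0,x_j)\ge\frac\alpha2S-\frac{r_j^2}2\Big(\beta-1-\frac\gamma n\sum_i\frac{r_i^2}{r_i^2+r_j^2}\langle e_i,e_j\rangle_+^2\Big).$$
Let $h\le S$ be the harmonic mean of the $r_j^2$, and put $p_j=h/(nr_j^2)$. Exchanging $i$ and $j$ shows that
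$$\frac1{n^2}\sum_{i,j}\frac{r_i^2}{r_i^2+r_j^2}\langle e_i,e_j\rangle_+^2=\frac1{2n^2}\sum_{i,j}\langle e_i,e_j\rangle_+^2\ge\frac{\kappa_m}2 .$$
So the $p$-weighted mean of the lower bounds is at least $\frac\alpha2S-\frac h2(\beta-1-\gamma\kappa_m/2)$. This is affine in $h\in[0,S]$ and at least $\eta S/2$ at both endpoints. ∎

Now let $P\in\mathcal R_m^c(\alpha,\beta)$, $b=\bar P$, $K=\operatorname{supp}b$ and $\sigma^2=\sigma^2(P)$.

*Step 1: centering.* The set $\{\varphi\in\mathcal F_{\alpha,\beta}:\varphi(0)=0\}$ is $\sigma$-compact under locally uniform convergence. The map $\varphi\mapsto(\nabla\varphi)_\#b$ is continuous on it, so it has a Borel right inverse on its image. We may thus write $\mu_i=(\nabla\varphi_i)_\#b$ with i.i.d. $\varphi_i$.

Put $\psi_i=\varphi_i-|\cdot|^2/2$ and $V_i=\nabla\psi_i$, with sample averages $\bar\psi$ and $\bar V$. Each $V_i$ is $1$-Lipschitz, and $\mathbb E\int|V_i|^2db=\sigma^2$. Since
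$$F_P\big((\mathrm{Id}+\mathbb EV_1)_\#b\big)\le\sigma^2-\int|\mathbb EV_1|^2db,$$
the continuous function $\mathbb EV_1$ vanishes on $K$. Integrating along rectifiable curves and using continuity shows that $\mathbb E\psi_1$ is constant on $K$. This is the only use of connectedness. Consequently,
$$\mathbb E\int|\bar V|^2db=\frac{\sigma^2}n,\qquad\mathbb E\,D_{\psi_1}(x'',x')=0\quad(x',x''\in K). \tag{A.3}$$

*Step 2: a local deviation bound.* For $x\in K$ define
$$Z_i(x)=\sup\Big\{D_{\bar\psi}(x'',x')-\frac\eta{16}|x''-x'|^2\Big\}\ge0,$$
where $x',x''$ range over the points of $K$ within distance $r:=120\sqrt n\,|V_i(x)|$ of $x$. Condition on $\varphi_i$, which fixes $r$. On this set the expression in braces is $O(r^2)$ and $O(r)$-Lipschitz, with absolute constants. The set has an $rn^{-5}$-net with at most $(3n^5)^m$ points.

For distinct net points, the variables $D_{\psi_l}(x'',x')/|x''-x'|^2$ lie in $[-1,1]$. For $l\ne i$ they are independent, and they are centered by (A.3). If $n\ge32/\eta$, Hoeffding's inequality shows that the expression in braces is positive with conditional probability at most $\exp(-n\eta^2/2048)$. A union bound gives
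$$\mathbb E[Z_i(x)\mid\varphi_i]\le Cr^2\big(n^{-5}+(3n^5)^{2m}e^{-n\eta^2/2048}\big)\le C(m,\eta)\,r^2n^{-5}.$$
For $n<32/\eta$ the final bound is trivial. Therefore, with a new constant,
$$\mathbb E\int Z_i\,db\le C(m,\eta)\,\sigma^2n^{-4}. \tag{A.4}$$

*Step 3: a pointwise inequality.* For $y\in\mathbb R^m$ and $x_1,\dots,x_n\in K$, let $S$ be as in Lemma A.1 and put
$$\Gamma=\frac1n\sum_i\big(D_{\varphi_i}(y,x_i)+\bar\psi(x_i)\big)-\bar\psi(y),\qquad E=\frac1n\sum_i|\bar V(x_i)|^2 .$$
We claim that
$$\Gamma\ge\frac\eta8S-\frac{18}\eta E-\sum_{i,j}Z_i(x_j). \tag{A.5}$$

Let $v=\max_{i,j}|V_i(x_j)|$, and suppose first that $\sqrt S\ge60v$. We have
$$\Gamma=\frac S2-\frac1n\sum_i\langle V_i(x_i),y-x_i\rangle+\frac1{n^2}\sum_{i,j}\big(\psi_i(x_j)-\psi_i(x_i)\big).$$
For $q(s)=\psi_i(x_i+s(x_j-x_i))$, the second derivative ranges in an interval of length $\gamma|x_j-x_i|^2$. Hence
$$q(1)-q(0)=\frac{q'(0)+q'(1)}2+\int_0^1\big(\tfrac12-s\big)q''(s)\,ds\ge-v|x_j-x_i|-\frac\gamma8|x_j-x_i|^2 .$$
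Using $n^{-2}\sum_{i,j}|x_i-x_j|^2\le2S$ and $\gamma<4/3$, we get $\Gamma\ge S/6-(1+\sqrt2)v\sqrt S\ge S/8$. This implies (A.5), as $\eta\le1$.

Suppose next that $\sqrt S<60v$, and let $v=|V_{i_0}(x_{j_0})|$. Then every $x_j$ is within $2\sqrt{nS}\le120\sqrt n\,v$ of $x_{j_0}$. Lemma A.1 and the definition of $D_{\bar\psi}$ give
$$\Gamma\ge\frac\eta2S-\sum_jp_j\langle\bar V(x_j),y-x_j\rangle-\sum_{i,j}\frac{p_j}n\Big(\langle\bar V(x_i),x_j-x_i\rangle+D_{\bar\psi}(x_j,x_i)\Big).$$
Since $p_j|x_j-y|^2\le S/n$, the first sum is at most $\sqrt{SE}$, and $\sum_{i,j}\frac{p_j}n|x_j-x_i|^2\le4S$. So the second sum is at most $2\sqrt{SE}+\eta S/4+Z_{i_0}(x_{j_0})$. Now (A.5) follows from $3\sqrt{SE}\le\eta S/8+18E/\eta$.

*Step 4: conclusion.* Take $Y\sim\bar P_n$ and $X_i\sim b$ with equality in (A.2) for every $\varphi_i$, and evaluate (A.5) at these points. Then $2\,\mathsf E\Gamma=F_{P_n}(\bar P_n)-F_{P_n}(b)\le0$ and $\mathsf ES\ge W_2^2(\bar P_n,b)$. Hence
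$$\frac\eta8W_2^2(\bar P_n,b)\le\frac{18}\eta\int|\bar V|^2db+n\sum_i\int Z_i\,db .$$
Taking expectations and using (A.3) and (A.4) proves the assertion. ∎

### Proof of Theorem 2.5(ii)

Since $\kappa_m<1/4$ and the classes increase with $\beta$, we may assume $\beta<2$. Take the objects of Proposition 3.3, and choose $\rho>0$ such that $\Delta(y)\ge0$ whenever $\operatorname{dist}(y,K)\le\rho$. Let $b$ be the image of Lebesgue measure under $\xi$, so that $\operatorname{supp}b=K$. Put $\varphi_0=|\cdot|^2/2$ and $\mu_i=(\nabla\varphi_i)_\#b$ for $0\le i\le N$.

*Step 1: a critical mixture.* The continuous function $-2\Delta(y)/\operatorname{dist}(y,K)^2$ attains a positive maximum $\lambda_0$ on $\mathbb R^m\setminus K$, at a point $y^*$ with $\operatorname{dist}(y^*,K)>\rho$. For all $y$ and all $x_0,\dots,x_N\in K$,
$$\Gamma(y,x_0,\dots,x_N):=\sum_{i=0}^N\lambda_iD_{\varphi_i}(y,x_i)-\bar\psi(y)\ge\frac{\lambda_0}2|y-x_0|^2+\Delta(y)\ge0 .$$
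Moreover, $\Gamma(y^*,x_0^*,\dots,x_N^*)=0$ if each $x_i^*\in K$ minimizes $D_{\varphi_i}(y^*,\cdot)$.

Put $\mathcal G_i(\nu)=W_2^2(\nu,\mu_i)-W_2^2(b,\mu_i)$ and $\mathcal H=\sum_{i=0}^N\lambda_i\mathcal G_i$. Note that $\mathcal G_0=W_2^2(\cdot,b)$. By (A.2), $\mathcal H(\nu)\le2\,\mathsf E\,\Gamma(Y,X_0,\dots,X_N)$, with equality for optimal couplings. For these couplings,
$$\mathcal H(\nu)\ge\lambda_0\,\mathsf E\big[|Y-X_0|^2\,\mathbf 1\{|Y-X_0|\le\rho\}\big]\ge0 .$$
So $b$ is a barycenter of $P:=(1+\lambda_0)^{-1}\sum_{i=0}^N\lambda_i\delta_{\mu_i}$. Splitting $\mathsf E|Y-X_0|$ at $\rho$ gives
$$W_1(\nu,b)\le\sqrt{\mathcal H(\nu)/\lambda_0}+\mathcal G_0(\nu)/\rho .$$

Fix a closed ball containing $y^*$ and the supports of all $\mu_i$. By projection, it contains the support of every empirical barycenter. For $\nu$ supported in this ball, gluing couplings gives
$$|\mathcal G_i(\nu)|\le C_0W_1(\nu,b)\le C_1\big(\sqrt{\mathcal H(\nu)}+\mathcal G_0(\nu)\big). \tag{A.6}$$

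*Step 2: moving mass $\tau$ to $y^*$ costs $O(\tau^2)$.* For $\tau\in(0,1)$ choose intervals $[a_i,a_i+\tau]\subseteq[0,1]$ that meet $\xi^{-1}(x_i^*)$. For $u$ uniform on $[0,1]$ define
$$(Y,X_i)=\begin{cases}\big(\xi(u),\ \xi(u+\tau\mathbf 1\{u>a_i\})\big),&u\le1-\tau,\\ \big(y^*,\ \xi(a_i+1-u)\big),&u>1-\tau.\end{cases}$$
Each $X_i$ has law $b$. In the first case $\bar\psi(Y)=0$ and $|Y-X_i|=O(\tau)$, so $\Gamma=O(\tau^2)$. In the second case, which has probability $\tau$, we have $|X_i-x_i^*|=O(\tau)$ and so $\Gamma=O(\tau)$. Also $\mathsf E|Y-X_0|=O(\tau)$. Thus the law $\nu_\tau$ of $Y$ satisfies
$$\mathcal H(\nu_\tau)\le C_2\tau^2,\qquad|\mathcal G_i(\nu_\tau)|\le C_2\tau,\qquad\mathcal G_0(\nu_\tau)\ge\rho^2\tau. \tag{A.7}$$

*Step 3: sampling.* Generate a sample from $P$ by drawing indices, and let $n_i$ be the number of times $i$ is drawn. On $\{n_0<n\}$ write $n_i/(n-n_0)=\lambda_i+\varepsilon_i$, so that $\sum_{i\ge1}\varepsilon_i=0$. Every empirical barycenter minimizes
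$$\mathcal J=\mathcal H+\sum_{i=0}^N\varepsilon_i\mathcal G_i .$$
By the multinomial central limit theorem and the delta method, $\sqrt n(\varepsilon_0,\dots,\varepsilon_{N-1})$ has a nondegenerate normal limit. Put $h=n^{-1/2}$. For each fixed $\zeta>0$, the event
$$-2h\le\varepsilon_0\le-h,\qquad\sum_{i\ge1}|\varepsilon_i|\le\zeta h$$
therefore has probability bounded away from zero for large $n$.

Work on this event, with $\zeta\le\rho^2/(2C_2)$. For $\tau=\rho^2h/(4C_2)$, inequality (A.7) gives
$$\mathcal J(\bar P_n)\le\mathcal J(\nu_\tau)\le C_2\tau^2-\tfrac12\rho^2h\tau=-c_1h^2,\qquad c_1:=\frac{\rho^4}{16C_2}.$$
On the other hand, (A.6) and $\mathcal H-C_1\zeta h\sqrt{\mathcal H}\ge-C_1^2\zeta^2h^2/4$ give
$$\mathcal J(\bar P_n)\ge-\tfrac14C_1^2\zeta^2h^2-(2+C_1\zeta)\,h\,W_2^2(\bar P_n,b).$$
Fix $\zeta$ so small that also $C_1^2\zeta^2\le2c_1$. Then $W_2^2(\bar P_n,b)\ge c_1h/(4+2C_1\zeta)$ on the event. Hence $\mathbb E_P[W_2^2(\bar P_n,b)]\ge2c\,n^{-1/2}$ for some $c>0$ and all large $n$.

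Finally, put $P^{(n)}=(1-\frac1{2n})P+\frac1{2n}\delta_b$. Its only barycenter is $b$, so it lies in $\mathcal R_m^c(\alpha,\beta)$, and its variance is at most $\sigma^2(P)$. Since $(P^{(n)})^{\otimes n}\ge\frac12P^{\otimes n}$, the assertion follows. ∎

### Proof of Lemma 2.6

The lower bound uses the positivity of moments familiar from the theory of spherical codes (Delsarte et al., 1977). Let $X,X'$ be i.i.d. on $\mathbb S^{m-1}$, and put $t=\langle X,X'\rangle$ and $I=\mathbb E\,t_+^2\le1$. Since $\mathbb E\,t^p=\|\mathbb EX^{\otimes p}\|^2$, we have $\mathbb E\,t\ge0$, $\mathbb E\,t^3\ge0$ and $\mathbb E\,t^2\ge1/m$. Therefore
$$\mathbb E\,t_-^2\le(\mathbb E\,t_-\cdot\mathbb E\,t_-^3)^{1/2}\le(\mathbb E\,t_+\cdot\mathbb E\,t_+^3)^{1/2}\le I^{3/4}.$$
It follows that $1/m\le I+I^{3/4}\le2I^{3/4}$.

For the upper bounds, note that $\kappa_m$ is nonincreasing in $m$. The regular pentagon has energy $(1+2\cos^2(2\pi/5))/5=(7-\sqrt5)/20$.

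For every prime power $q$ there are $(q+1)(q^3+1)$ unit vectors in dimension $q(q^2-q+1)$ whose pairwise inner products are $-1/q$ or $1/q^2$. They arise from generalized quadrangles (Cameron et al., 1978; see Cohn and Kumar, 2007, Table 1). The uniform measure on them has energy at most $2q^{-4}$. For $m\ge8$, let $q$ be the largest power of $2$ with $q^3\le m$. Then $q>m^{1/3}/2$, so $\kappa_m\le32m^{-4/3}$. For $m<8$ this bound is trivial. ∎
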